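# A Short Elementary Proof of the Subdifferential Formula for Expected Convex Costs on $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a cost $f(x,\omega)$ be real-valued and convex in $x\in R^n$ and integrable in $\omega$. A known theorem states that the subgradients of the expected cost are exactly the expectations of measurable subgradients of $f$. We prove it by a short induction on $n$, over an arbitrary measure space. The proof needs only dominated convergence, compactness of the unit sphere, and the first properties of convex functions. It uses no measurable selection theorem, separation theorem, Radon–Nikodym theorem, or weak compactness.

## 1. Introduction

This paper concerns expected costs

$$F(x)=E\{f(x,\omega)\},\qquad x\in R^n, \tag{1}$$

where $f$ is real-valued, convex in $x$, and integrable in $\omega$. Optimality conditions for such a cost involve its subdifferential. The main theorem of Bertsekas (Ref. 1, Proposition 2.2) expresses this set in terms of $f$:

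$$\partial F(x)=E\{\partial f(x,\omega)\}. \tag{2}$$

One inclusion follows by integrating an inequality. For the other, one is given $v\in\partial F(x)$ and must choose subgradients $s(\omega)\in\partial f(x,\omega)$ that are measurable in $\omega$ and have expectation exactly $v$.

In Ref. 1, the measurable selection theory of Ref. 2 is used to show that the two sides of Eq. (2) have the same support function. The right side is then shown to be closed, by weak compactness in $L_1$ and Mazur's theorem. The shortest earlier argument known to us is that of Strassen (Ref. 3), applied to the directional derivative of $f$. It extends $v$ by the Hahn–Banach theorem from constant vectors to a space of vector-valued functions, represents the extension by a Radon–Nikodym density, and discards a null set for each of countably many directions. Other treatments use the theory of convex integral functionals (Refs. 4–5) or of lattice-valued operators (Ref. 6). These methods also reach settings not considered here, such as Banach spaces and costs with infinite values.

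Our purpose is to prove Eq. (2), in the full generality of Ref. 1, without any of these tools. It suffices to treat a boundary point $v$ of $\partial F(x)$. For such a point, there is a unit vector $d$ with $\langle v,d\rangle=F'(x;d)$, and this forces the component of $s(\omega)$ along $d$ to be $f'(x,\omega;d)$ almost everywhere. The key observation is that finding the other components is *the same problem in dimension $n-1$*, for the cost

$$z\mapsto f'(x,\omega;d+z),\qquad z\perp d. \tag{3}$$

The function $s$ is thus given by a finite recursion, and its measurability is automatic. No function space is introduced, and no closedness argument for $E\{\partial f(x,\omega)\}$ is needed.

Several ingredients have precedents. The closest is the study of set-valued integrals through faces, extreme points, and lexicographic maxima, due to Olech (Ref. 7); see also Artstein (Ref. 8). To reach Eq. (2) that way, one describes extreme points as lexicographic maxima, shows that these maxima are measurable and commute with integration, and compares support functions. The recursion (3) replaces all of these steps. Repeated directional differentiation is a known way to produce a subgradient of a single function (Ref. 9, Section 3.1, and Ref. 10), and the last inequality of our main proof is the one used for that purpose in Ref. 9. Clerico (Ref. 11) obtains Borel subgradients by a different induction on the dimension, without prescribing their expectation. What we contribute is the proof based on (3), which we have not found in the literature. The propositions themselves are known.

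Section 2 proves Eq. (2) and the differentiability criterion of Ref. 1. No result of Ref. 1 is assumed. Section 3 follows the construction through an example in the plane.

## 2. Main Results

Let $(\Omega,\mathcal F,P)$ be a measure space, and let $E\{\cdot\}$ denote integration with respect to $P$. The case of main interest is that of a probability measure, but $P$ need not be finite, $\sigma$-finite, or complete. We call $f:R^n\times\Omega\to R$ *admissible* if $f(\cdot,\omega)$ is convex for every $\omega$ and $f(x,\cdot)$ is integrable for every $x$. These are the assumptions of Ref. 1. Integrating the convexity inequality shows that $F$ is then a real-valued convex function.

We use the following basic facts about a convex function $g:R^n\to R$ (Ref. 12, Corollary 10.1.1 and Theorem 23.1). It is continuous. Its difference quotients are nondecreasing in $\lambda>0$ and satisfy

$$g(x)-g(x-y)\le \frac{g(x+\lambda y)-g(x)}{\lambda}\le g(x+y)-g(x),\qquad 0<\lambda\le 1. \tag{4}$$

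Their limit $g'(x;y)$ as $\lambda\downarrow0$ is a finite, convex, positively homogeneous function of $y$. In particular, it is continuous and subadditive in $y$.

The subdifferential $\partial g(x)$ is the set of vectors $v$ such that $\langle v,y\rangle\le g(x+y)-g(x)$ for all $y$. Replacing $y$ by $\lambda y$ for one inclusion and using (4) for the other, we get

$$\partial g(x)=\{v \mid \langle v,y\rangle\le g'(x;y)\ \text{ for all } y\in R^n\}. \tag{5}$$

We write $f'(x,\omega;y)$ and $\partial f(x,\omega)$ for these objects when $g=f(\cdot,\omega)$, and we define

$$E\{\partial f(x,\omega)\}=\big\{E\{s(\omega)\}\ \big|\ s:\Omega\to R^n \text{ measurable},\ s(\omega)\in\partial f(x,\omega)\text{ a.e.}\big\}. \tag{6}$$

Every function $s$ in (6) is integrable, because for each $y$

$$f(x,\omega)-f(x-y,\omega)\le\langle s(\omega),y\rangle\le f(x+y,\omega)-f(x,\omega)\quad\text{a.e.} \tag{7}$$

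We begin with the usual formula for directional derivatives.

**Proposition 2.1.** If $f$ is admissible, then for all $x,y\in R^n$ the function $f'(x,\cdot\,;y)$ is integrable, and

$$F'(x;y)=E\{f'(x,\omega;y)\}. \tag{8}$$

**Proof.** By (4), the difference quotients of $f(\cdot,\omega)$ with $\lambda=1/k$, $k=1,2,\dots$, lie between two fixed integrable functions. Apply the dominated convergence theorem. ∎

We can now prove the main theorem.

**Proposition 2.2.** If $f$ is admissible, then for every $x\in R^n$

$$\partial F(x)=E\{\partial f(x,\omega)\}.$$

Moreover, each $v\in\partial F(x)$ equals $E\{s(\omega)\}$ for an integrable function $s$ with $s(\omega)\in\partial f(x,\omega)$ for *every* $\omega$.

**Proof.** Integrating the right-hand inequality in (7) gives $E\{\partial f(x,\omega)\}\subset\partial F(x)$. It remains to prove the last assertion. We do so for all admissible $f$ by induction on $n$. For $n=0$, take $s=0$. Let $n\ge1$, and put

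$$h(y,\omega)=f'(x,\omega;y),\qquad H(y)=F'(x;y)=E\{h(y,\omega)\}.$$

By (5), the set $\partial F(x)$ is closed, bounded, and convex. A line through $v$ therefore meets it in a segment, possibly a single point, whose ends lie on its boundary in $R^n$. If the assertion holds for both ends, a convex combination of the two functions proves it for $v$. So we may assume that $v$ is a boundary point.

Let $d$ minimize $H(y)-\langle v,y\rangle$ over the unit sphere, and let $\delta\ge0$ be the minimum. By (5), every vector within distance $\delta$ of $v$ belongs to $\partial F(x)$. Hence $\delta=0$, that is, $\langle v,d\rangle=H(d)$. Thus

$$v=u+H(d)\,d,\qquad\text{with } u\in L=\{z\mid\langle z,d\rangle=0\}.$$

The function $(z,\omega)\mapsto h(d+z,\omega)$ is admissible on the $(n-1)$-dimensional Euclidean space $L$. Its expectation has $u$ as a subgradient at $z=0$, since

$$H(d+z)\ge\langle v,d+z\rangle=H(d)+\langle u,z\rangle,\qquad z\in L.$$

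The induction hypothesis gives an integrable function $t:\Omega\to L$ with $E\{t(\omega)\}=u$ and

$$h(d+z,\omega)\ge h(d,\omega)+\langle t(\omega),z\rangle\qquad\text{for all } z\in L,\ \omega\in\Omega. \tag{9}$$

Define

$$s(\omega)=t(\omega)+h(d,\omega)\,d. \tag{10}$$

Then $s$ is integrable and $E\{s(\omega)\}=v$.

Now fix $\omega$ and omit it from the notation. Inequality (9) says that $\langle s,w\rangle\le h(w)$ whenever $\langle w,d\rangle=1$. By homogeneity, the same holds whenever $\langle w,d\rangle>0$. Given any $y\in R^n$, we may therefore take $w=y+\lambda d$ with $\lambda>0$ large, and obtain

$$\langle s,y\rangle+\lambda h(d)=\langle s,y+\lambda d\rangle\le h(y+\lambda d)\le h(y)+\lambda h(d).$$

So $\langle s,y\rangle\le h(y)$ for all $y$, and $s(\omega)\in\partial f(x,\omega)$ by (5). ∎

This completes the proof of Eq. (2). Its principal use in Ref. 1 is a criterion for the differentiability of $F$. We include that criterion for completeness. It follows already from Proposition 2.1 and a standard lemma (Ref. 12, Theorem 25.2), whose proof we recall.

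Let $e_1,\dots,e_n$ be the coordinate vectors. For a convex function $g:R^n\to R$, put

$$J_g(x)=\sum_{i=1}^n\,[g'(x;e_i)+g'(x;-e_i)].$$

Each bracket is nonnegative, by subadditivity.

**Lemma 2.1.** A convex function $g:R^n\to R$ is differentiable at $x$ if and only if $J_g(x)=0$.

**Proof.** Necessity is clear. If $J_g(x)=0$, the two-sided partial derivatives $c_i=g'(x;e_i)$ exist. The convex function $r(y)=g(x+y)-g(x)-\langle c,y\rangle$ then satisfies

$$r(y)\le \frac1n\sum_{i=1}^n r(ny_ie_i)=o(\|y\|).$$

Since $r(0)=0$, convexity also gives $r(y)\ge-r(-y)$. Hence $r(y)=o(\|y\|)$. ∎

**Proposition 2.3.** Let $f$ be admissible, let $x\in R^n$, and let $D$ be the set of $\omega$ for which $f(\cdot,\omega)$ is not differentiable at $x$. Then $D\in\mathcal F$, and $F$ is differentiable at $x$ if and only if $P(D)=0$. When this holds,

$$\nabla F(x)=\int_{\Omega\setminus D}\nabla f(x,\omega)\,dP(\omega). \tag{11}$$

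**Proof.** By Proposition 2.1, the nonnegative function $j(\omega)=J_{f(\cdot,\omega)}(x)$ is integrable, and $E\{j(\omega)\}=J_F(x)$. By Lemma 2.1, $D=\{\omega\mid j(\omega)>0\}$, which is measurable. By the same lemma, $F$ is differentiable at $x$ exactly when $E\{j(\omega)\}=0$, that is, when $P(D)=0$. Equation (11) is then Eq. (8) for $y=e_1,\dots,e_n$. ∎

## 3. Example of a Subgradient Not Determined by Any One Direction

The following example shows the difficulty that the induction resolves. Let $a(\omega)$ and $b(\omega)$ be nonnegative random variables with mean one, and let

$$f(x,\omega)=a(\omega)\|x\|+b(\omega)|x_1|,\qquad x\in R^2.$$

At $x=0$, we have $h=f$ and $H(y)=\|y\|+|y_1|$. The set $K=\partial F(0)$ is the sum of the unit disc and the segment $[-1,1]\times\{0\}$. Consider the point $v=(1,1)$, where the upper edge of $K$ meets a semicircle.

The only unit vector with $\langle v,d\rangle=H(d)$ is $d=(0,1)$, and the whole upper edge maximizes $\langle\cdot,d\rangle$ over $K$. Removing $v$ from $K$ therefore leaves a convex set over which every linear function still attains the same maximum. So one cannot prove Eq. (2) merely by exhibiting, for each direction, a measurable subgradient that is maximal in that direction. This is why Ref. 1 needs a separate closedness argument.

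The proof of Proposition 2.2 reaches $v$ in two steps. The first takes $d=(0,1)$, assigns the second coordinate $h(d,\omega)=a(\omega)$, and leaves the one-dimensional cost

$$z\mapsto a(\omega)\sqrt{1+z^2}+b(\omega)|z|,$$

with prescribed mean subgradient $u=1$ at $z=0$. The expectation of this cost has subdifferential $[-1,1]$ there, and $u$ is its right end. The second step therefore assigns the right derivative $b(\omega)$. Equation (10) gives

$$s(\omega)=\big(b(\omega),a(\omega)\big)\in\partial f(0,\omega),\qquad E\{s(\omega)\}=(1,1).$$

## 4. Conclusions

For costs that are real-valued and convex on $R^n$ and integrable in $\omega$, the identity $\partial F(x)=E\{\partial f(x,\omega)\}$ follows from the same identity in one dimension less. The reduction restricts the directional derivative to an affine hyperplane. The required measurable subgradient is built from $f$ by finitely many directional differentiations, restrictions, and linear combinations. It is a subgradient at every $\omega$, and no condition on the measure space is needed. The closedness of $E\{\partial f(x,\omega)\}$, which is the hardest step in Ref. 1, becomes a consequence of the identity.

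## References

1. BERTSEKAS, D. P., *Stochastic Optimization Problems with Nondifferentiable Cost Functionals*, Journal of Optimization Theory and Applications, Vol. 12, No. 2, 1973.
2. ROCKAFELLAR, R. T., *Measurable Dependence of Convex Sets and Functions on Parameters*, Journal of Mathematical Analysis and Applications, Vol. 28, No. 1, 1969.
3. STRASSEN, V., *The Existence of Probability Measures with Given Marginals*, Annals of Mathematical Statistics, Vol. 36, No. 2, 1965.
4. IOFFE, A. D., and TIKHOMIROV, V. M., *On Minimization of Integral Functionals*, Functional Analysis and Its Applications, Vol. 3, 1969.
5. ROCKAFELLAR, R. T., and WETS, R. J.-B., *On the Interchange of Subdifferentiation and Conditional Expectation for Convex Functionals*, Stochastics, Vol. 7, No. 3, 1982.
6. DENTCHEVA, D., and RUSZCZYŃSKI, A., *Subdifferentials of Convex Operators Valued in the Space of Integrable Functions with Application to Risk-Averse Optimization*, arXiv:2511.05348, 2025.
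7. OLECH, C., *Extremal Solutions of a Control System*, Journal of Differential Equations, Vol. 2, 1966.
8. ARTSTEIN, Z., *A Note on Fatou's Lemma in Several Dimensions*, Journal of Mathematical Economics, Vol. 6, 1979.
9. BORWEIN, J. M., and LEWIS, A. S., *Convex Analysis and Nonlinear Optimization: Theory and Examples*, Springer, New York, New York, 2000.
10. NESTEROV, Y., *Lexicographic Differentiation of Nonsmooth Functions*, Mathematical Programming, Vol. 104, 2005.
11. CLERICO, E., *Borel Selection of Dominating Hyperplanes*, arXiv:2603.19973, 2026.
12. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
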